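# One Potential for SoftSignSGD (S3): A Short Convergence Proof Without Unrolling the Momentum

Claude

*Autonomous unpublished manuscript*

**Abstract.** Peng et al. bound the average gradient norm of their optimizer SoftSignSGD (S3) under generalized smoothness and bounded variance. Their proof follows the standard route for sign-like methods: solve the momentum recursion, split the error into initialization, noise and drift, and estimate each part. We replace these steps by one inequality about a single iteration, obtained by applying Jensen's inequality twice to a smoothed norm of the momentum error. Summing over the iterations gives the published bound with every constant and exponent as printed. Like the original proof, ours needs a lower bound on the number of iterations. We show that the theorem is false without one, and that ours has the correct order in the dimension.

**Index Terms:** Optimizer, sign descent, momentum, potential function

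## I. Introduction

Sign-like optimizers take steps of bounded length and rely on momentum to average out gradient noise. S3, introduced by Peng et al. [1], is such a method. Its main guarantee [1, Theorem 4] bounds the average $\ell_1$ gradient norm over $T$ iterations by $O(U/T^{1/4})$, where $1/U$ is an assumed lower bound on the magnitude of each update coordinate.

Most of that proof is spent showing that the momentum stays near the true gradient. The method, due to Cutkosky and Mehta [2], expresses the error through the entire history of the run. It is the simplest earlier method we know for this setting, and it remains in use in 2026 [7], [8].

We show that the current state is enough. We add to the objective a multiple of $\sqrt{\|z\|_2^2+\tau^2}$, where $z$ is the scaled momentum error and $\tau$ is the noise level after averaging. The expected decrease of this term pays for the error in the descent direction.

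Our contributions are the following:

- We prove the convergence bound of [1] from a one-step inequality (Appendices A and B). The proof has no unrolled recursion, three-part decomposition, cross-time variance computation, geometric series or double sum. It invokes no earlier convergence result.
- We obtain the printed constants, including a $T^{-7/4}$ term for which the original derivation gives only $T^{-3/4}$. We also cover steps longer than the smoothness radius (Appendix C).
- We correct the condition on $T$ that appears inside the proof in [1], and show by example that a correction is necessary (Appendix D). The convergence proof does not use this example.

## II. Related Work

**Unrolling the Momentum Error.** Cutkosky and Mehta [2] analyzed normalized SGD by combining a descent inequality with a three-part expansion of the momentum error. Normalized and sign-based momentum methods were then studied under generalized smoothness in [3]–[5]. The expansion underlies the proof for S3 [1], its companion for Adam [6], and recent analyses of Muon [7], [8]. Our descent inequality (9) and our absorption of the $L_1$ term are the standard ones from this literature. What we replace is the expansion.

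**Potentials with a Tracking Term.** Adding a squared tracking error to the objective is a familiar device; see Cutkosky and Orabona [9] and, for Muon, Li and Tan [11]. Jiang et al. [10] use a recursion for the squared error to analyze sign methods under uniform smoothness. Unsquared tracking errors occur in Ruszczyński's Lyapunov function for the continuous-time limit of a compositional method [12].

**Smoothed Norms.** The function $\sqrt{\|z\|_2^2+\tau^2}$ is the classical Charbonnier, or pseudo-Huber, penalty [13]. It has served as a kinetic energy for the momentum [14] and as a stationarity measure for soft-sign methods [15]. We apply it to the tracking error. We are not aware of an earlier occurrence of the resulting inequality (10).

## III. Rethinking the Analysis of the Momentum Error

The problem is to minimize a differentiable function

$$F(x)=\mathbb E_\zeta[f(x;\zeta)],\qquad x\in\mathbb R^d. \tag{1}$$

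Write $G_t=\nabla F(x_t)$, let $g_t=G_t+\xi_t$ be the stochastic gradient, and put $\alpha=1-\beta$. The momentum $m_t=\beta m_{t-1}+\alpha g_t$ satisfies

$$m_t-G_t=\beta(m_{t-1}-G_{t-1})+\alpha\xi_t-\beta(G_t-G_{t-1}). \tag{2}$$

There are two obvious ways to use (2) one step at a time, and each meets an obstacle.

Taking norms loses the cancellation in the noise. Noise of size $\sigma$ then costs $\alpha\sigma$ per step against a contraction rate of $\alpha$, which leaves an error of order $\sigma$.

Taking squared norms keeps the cancellation, but it also squares the drift $G_t-G_{t-1}$. Under generalized smoothness this creates a term quadratic in the gradient, whereas a sign-like step gains only a linear one.

Unrolling (2) avoids both obstacles by separating the noise from the drift. **A function that is quadratic near zero and Lipschitz everywhere can treat them together.**

## IV. S3 Algorithm and Its Potential

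We recall the algorithm from [1]. Powers, absolute values and quotients act coordinatewise, with $0/0=0$.

> **Algorithm 1. SoftSignSGD (S3)**
>
> **Input:** $x_1\in\mathbb R^d$, $\beta\in[0,1)$, $p\ge1$, $\gamma>0$. Set $m_0=s_0=0$ and $\alpha=1-\beta$.
>
> **For** $t=1,\dots,T$:
>
> 1. Draw a fresh sample $\zeta_t$ and set $g_t=\nabla f(x_t;\zeta_t)$.
> 2. Set $m_t=\beta m_{t-1}+\alpha g_t$ and $s_t=\beta s_{t-1}+\alpha|g_t|^p$.
> 3. Set $n_t=\beta m_t+\alpha g_t$ and $b_t=(\beta s_t+\alpha|g_t|^p)^{1/p}$.
> 4. Set $v_t=n_t/b_t$ and $x_{t+1}=x_t-\gamma v_t$.

Let $F^*$ be a lower bound on $F$, and let $\sigma^2$ bound the noise variance. Define

$$\tau=\sigma\sqrt{\alpha(1+\alpha\beta)},\qquad \rho(z)=\sqrt{\|z\|_2^2+\tau^2},\qquad z_t=\beta(m_{t-1}-G_t). \tag{3}$$

Our potential is

$$\Phi_t=\frac{F(x_t)-F^*}{\gamma}+\frac{2\beta\sqrt d}{\alpha}\bigl(\rho(z_t)-\tau\bigr)\ \ge\ 0. \tag{4}$$

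Since $\rho(z)$ is the Euclidean length of $(z,\tau)$, it has the three properties we need.

*First*, **its square is quadratic**, so centered noise enters only through its variance.

*Second*, **it is convex**, so $\rho(\beta z)\le\beta\rho(z)+\alpha\tau$.

*Third*, **it is 1-Lipschitz**, so drift enters linearly.

## V. Theoretical Convergence Analysis

We use the three assumptions of [1]. The symbol $\mathbb E_t$ denotes expectation conditional on everything before $\zeta_t$ is drawn.

**Assumption 1** [Lower bound]. *$F(x)\ge F^*$ for all $x$.*

**Assumption 2** [Generalized smoothness]. *For some $L_0,R>0$ and $L_1\ge0$, whenever $\|y-x\|_2\le R$,*

$$\|\nabla F(y)-\nabla F(x)\|_2\le\bigl(L_0+L_1\|\nabla F(x)\|_2\bigr)\|y-x\|_2.$$

**Assumption 3** [Centered noise of bounded variance]. *$\mathbb E_t\xi_t=0$ and $\mathbb E_t\|\xi_t\|_2^2\le\sigma^2$ for all $t$.*

**Theorem 1.** *Under Assumptions 1–3, run Algorithm 1 with any $p\ge1$, with $\beta=1-T^{-1/2}$ and with $\gamma=1/(L_0T^{3/4})$. Suppose that for some $U\ge1$, almost surely,*

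$$|n_t^{(j)}|\ge b_t^{(j)}/U\qquad\text{for all }t\le T,\ j\le d, \tag{5}$$

*and that*

$$T\ge(4dL_1U/L_0)^4. \tag{6}$$

*Then*

$$\begin{aligned}\frac1T\sum_{t=1}^T\mathbb E\|\nabla F(x_t)\|_1\le{}&\frac{2L_0U\,(F(x_1)-F^*)}{T^{1/4}}+\frac{4\beta U\sqrt d\,\|\nabla F(x_1)\|_2}{T^{1/2}}\\&+\frac{4U\sqrt d\,\sigma}{T^{1/4}}+\frac{4\beta^2Ud}{T^{1/4}}+\frac{Ud}{T^{7/4}}.\end{aligned} \tag{7}$$

Condition (6) is empty when $L_1=0$. In general it cannot be dropped, and at $U=10$ it is optimal up to an absolute constant.

**Theorem 2.** *There is an absolute constant $C$ with the following property. For each $d\ge2$ and all sufficiently large $T$, some problem with*

$$\sigma=0,\quad p=1,\quad L_0=1,\quad U=10,\quad R\ge\gamma\sqrt d,\quad L_1\le CT^{1/4}/d$$

*satisfies every hypothesis of Theorem 1 except (6), and violates (7).*

**Remark 1 [Matching the Published Bound].** Inequality (7) is that of [1, Theorem 4], term by term, and (5) is its hypothesis. We write $U$ for $U_{\max}$ and $F^*$ for $F(x^*)$. A random starting point is handled by conditioning on it.

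**Remark 2 [The Number of Iterations].** The statement in [1] has no condition on $T$, and Theorem 2 shows that it is false in that form. The proof there assumes

$$T\ge\max\left\{\Bigl(\frac{2dL_1U}{L_0}\Bigr)^{4/3},\ \Bigl(\frac{8\beta^2\sqrt d\,L_1U}{(1-\beta)L_0}\Bigr)^4\right\}.$$

The second entry contains two slips.

- The factor $1-\beta$ is spurious. With it, the condition fails for all large $T$ whenever $L_1>0$.
- A factor $\sqrt d$ is lost when the tracking estimate is inserted into the descent inequality.

Correcting only the first slip is not enough, because the examples of Theorem 2 meet the resulting condition once $d\ge(80C)^2$. Correcting both gives $T\ge(8\beta^2dL_1U/L_0)^4$. This implies (6) for every $T\ge12$, since then $8\beta^2\ge4$.

**Remark 3 [The Size of $U$].** Hypothesis (5) is restrictive. If $g_1^{(j)}\ne0$, then $|v_1^{(j)}|=(1-\beta^2)^{1-1/p}$, which forces $U\ge(\sqrt T/2)^{1-1/p}$. Thus, here as in [1], $U$ can be independent of $T$ only for $p=1$, unless the first stochastic gradient vanishes.

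## VI. Conclusion and Discussion

The convergence bound for S3 follows by summing one inequality for the potential (4). A single contraction estimate accounts for both the momentum and its Nesterov correction. The initialization error is just the starting value of the potential.

The argument uses only two facts about the update: $\|v_t\|_\infty\le1$ and $\langle n_t,v_t\rangle\ge\|n_t\|_1/U$. It therefore also applies to $v_t=\operatorname{sign}(n_t)$, with $U=1$ and without hypothesis (5). Because the inequality is conditional, it can also be summed up to a bounded stopping time. As noted in [7], tracking bounds at deterministic times do not by themselves transfer to stopping times.

## References

[1] H. Peng, S. Qin, Y. Yu, F. Jiang, H. Wang, and W. Gao, "SoftSignSGD(S3): An enhanced optimizer for practical DNN training and loss spikes minimization beyond Adam," arXiv:2507.06464, 2025.

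[2] A. Cutkosky and H. Mehta, "Momentum improves normalized SGD," in *ICML*, 2020.

[3] B. Zhang, J. Jin, C. Fang, and L. Wang, "Improved analysis of clipping algorithms for non-convex optimization," in *NeurIPS*, 2020.

[4] M. Crawshaw, M. Liu, F. Orabona, W. Zhang, and Z. Zhuang, "Robustness to unbounded smoothness of generalized SignSGD," in *NeurIPS*, 2022.

[5] T. Sun, Q. Wang, D. Li, and B. Wang, "Momentum ensures convergence of SIGNSGD under weaker assumptions," in *ICML*, 2023.

[6] H. Peng, S. Qin, Y. Yu, F. Jiang, H. Wang, and Z. Lin, "Simple convergence proof of Adam from a sign-like descent perspective," arXiv:2507.05966, 2025.

[7] H. Peng, H. Wang, and Y. Yu, "Convergence of practical Muon with finite Newton–Schulz iterations and Nesterov momentum," arXiv:2609.39595, 2026.

[8] F. Hübler, T. Pethick, and S. Sra, "Free heavy-tailed lunch for Muon: A theoretical justification of empirical success," arXiv:2606.14560, 2026.

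[9] A. Cutkosky and F. Orabona, "Momentum-based variance reduction in non-convex SGD," in *NeurIPS*, 2019.

[10] W. Jiang, D. Yu, S. Yang, W. Yang, Z. Li, and L. Zhang, "Better convergence guarantees for sign-based momentum methods," arXiv:2507.12091, 2025.

[11] P. Li and V. Y. F. Tan, "Last-iterate stationarity of Muon with finitely many Newton–Schulz iterations," arXiv:2610.34158, 2026.

[12] A. Ruszczyński, "A stochastic subgradient method for nonsmooth nonconvex multilevel composition optimization," *SIAM J. Control Optim.*, vol. 59, 2021.

[13] P. Charbonnier, L. Blanc-Féraud, G. Aubert, and M. Barlaud, "Deterministic edge-preserving regularization in computed imaging," *IEEE Trans. Image Process.*, vol. 6, 1997.

[14] M. Williamson and T. Stillfjord, "Almost sure convergence of stochastic Hamiltonian descent methods," arXiv:2406.16649, 2024.

[15] D. Feoktistov, T. Belinsky, A. Veprikov, A. Zainullin, and A. Beznosikov, "Softsign: Smooth sign in your optimizer for better parameter heterogeneity handling," arXiv:2605.31371, 2026.

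## Appendix: Theoretical Proofs

### A. Auxiliary Lemma

**Lemma 3.** *Let Assumptions 1–3 and (5) hold. For any $\beta\in[0,1)$ and $0<\gamma\le R/\sqrt d$, put $\delta_t=\gamma\sqrt d\,(L_0+L_1\|G_t\|_2)$. Then*

$$\mathbb E_t\Phi_{t+1}\le\Phi_t-\frac{\|G_t\|_1}{U}+2\sqrt d\,\tau+\Bigl(\frac{2\beta^2}{\alpha}+\frac12\Bigr)\sqrt d\,\delta_t. \tag{8}$$

**Proof.** *The objective.* Convexity of $|\cdot|^p$ gives $|m_t|^p\le s_t$ by induction, and then $|n_t|\le b_t$. Hence $\|v_t\|_\infty\le1$, and Assumption 2 gives

$$\|\nabla F(x_t-\theta\gamma v_t)-G_t\|_2\le\theta\delta_t\qquad(0\le\theta\le1).$$

Put $e=n_t-G_t$. By (5),

$$\langle G_t,v_t\rangle\ge\|n_t\|_1/U-\|e\|_1\ge\|G_t\|_1/U-2\sqrt d\,\|e\|_2.$$

Integrating the gradient along the step therefore yields

$$\frac{F(x_{t+1})-F(x_t)}{\gamma}\le-\frac{\|G_t\|_1}{U}+2\sqrt d\,\|e\|_2+\frac{\sqrt d\,\delta_t}{2}. \tag{9}$$

*The momentum.* Put $w=\beta(m_t-G_t)$. The update rules give

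$$w=\beta z_t+\alpha\beta\,\xi_t,\qquad e=\beta z_t+\alpha(1+\beta)\,\xi_t.$$

Both vectors have conditional mean $\beta z_t$. Their conditional variances, weighted by $\beta$ and $\alpha$ respectively, sum to at most

$$\alpha^2\sigma^2\bigl(\beta^3+\alpha(1+\beta)^2\bigr)=\alpha^2\sigma^2(1+\alpha\beta)=\alpha\tau^2.$$

Concavity of the square root, followed by convexity of $\rho$, now gives

$$\begin{aligned}\mathbb E_t\bigl[\beta\rho(w)+\alpha\|e\|_2\bigr]&\le\sqrt{\mathbb E_t\bigl[\beta\rho(w)^2+\alpha\|e\|_2^2\bigr]}\\&\le\sqrt{\|\beta z_t\|_2^2+\beta\tau^2+\alpha\tau^2}\\&=\rho(\beta z_t)\ \le\ \beta\rho(z_t)+\alpha\tau.\end{aligned} \tag{10}$$

Add $2\sqrt d/\alpha$ times (10) to the conditional expectation of (9). The terms in $\|e\|_2$ cancel. Finally, $z_{t+1}=w-\beta(G_{t+1}-G_t)$, so $\rho(z_{t+1})\le\rho(w)+\beta\delta_t$. This gives (8). ∎

### B. Proof of Theorem 1

**Proof.** Suppose $\gamma\sqrt d\le R$, as the proof in [1] implicitly does. Appendix C treats the other case. All expectations are finite, because the iterates stay in a bounded set and the noise is square integrable.

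Put $k=4\beta^2+\alpha$. Since $\gamma L_0/\alpha=T^{-1/4}$, condition (6) bounds the last term of (8) by

$$\frac{kd}{2T^{1/4}}+\frac{k}{8U}\|G_t\|_1.$$

Take expectations in (8), sum over $t$, and multiply by $2U/T$. Using $\Phi_{T+1}\ge0$ and $\rho(z_1)-\tau\le\beta\|G_1\|_2$, we obtain

$$\begin{aligned}\frac{\lambda}{T}\sum_{t=1}^T\mathbb E\|G_t\|_1\le{}&\frac{2L_0U(F(x_1)-F^*)}{T^{1/4}}+\frac{4\beta^2U\sqrt d\,\|G_1\|_2}{T^{1/2}}\\&+\frac{4U\sqrt d\,\sigma\sqrt{1+\alpha\beta}}{T^{1/4}}+\frac{kUd}{T^{1/4}},\end{aligned} \tag{11}$$

where $\lambda=2-k/4=1+\alpha(\beta+\tfrac34)$.

It remains to match the printed constants, for which we use only $\lambda\ge1+\alpha(\beta+\tfrac12)$. Divide (11) by $\lambda$. Since $\lambda\ge\sqrt{1+\alpha\beta}\ge1$, the first three terms are at most those of (7).

Since $\alpha^3=T^{-3/2}$, the last term requires $k\le\lambda(4\beta^2+\alpha^3)$. This follows from

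$$1-\alpha^2\le(\beta+\tfrac12)(4\beta^2+\alpha^3).$$

For $T\ge4$, both factors on the right are at least $1$. For $T=1,2,3$, the inequality reads $0\le\frac12$, $\frac12\le0.552\ldots$ and $\frac23\le0.836\ldots$, respectively. ∎

### C. Steps Longer Than the Smoothness Radius

Let $r=\|y-x\|_2\le\gamma\sqrt d$. By (6), $L_1r\le\alpha/4$. Cut the segment from $x$ to $y$ into $N$ equal pieces of length at most $R$. From one endpoint to the next, $L_0+L_1\|\nabla F\|_2$ grows by a factor of at most $1+L_1r/N\le e^{L_1r/N}$. Adding the gradient increments gives

$$\frac{\|\nabla F(y)-\nabla F(x)\|_2}{L_0+L_1\|\nabla F(x)\|_2}\le\int_0^re^{L_1s}\,ds\le\frac{r}{1-L_1r/2}\le\phi r,\qquad\phi=\frac1{1-\alpha/8}.$$

So Assumption 2 holds with radius $\gamma\sqrt d$ and constants $\phi L_0$ and $\phi L_1$. Lemma 3 then gives (11) with $\phi k$ in place of $k$, including in $\lambda$. Dividing by $\phi\ge1$ recovers (11) with

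$$\lambda=2/\phi-k/4=1+\alpha(\beta+\tfrac12).$$

This is all that the rest of Appendix B uses. ∎

### D. Proof of Theorem 2

**Proof.** Fix $d\ge2$ and a sufficiently small absolute constant $\epsilon>0$, and let $T\to\infty$. Constants in $O(\cdot)$ are absolute. We first choose gradients that oscillate faster than the momentum can follow, and then build a function that produces them.

*The gradients.* Put $P=\lfloor\epsilon\sqrt T\rfloor$, $t_0=\lfloor T^{3/4}\rfloor$ and

$$q_t=1+8\sin\bigl(2\pi\max\{t-t_0,0\}/P\bigr).$$

Let $\mu$ be the mean of $|q_t|$ over one period after $t_0$. It tends to $\int_0^1|1+8\sin2\pi s|\,ds\ge16/\pi$, so $\mu>5.05$ for large $T$.

Let $n_t,b_t,v_t$ be the scalars that Algorithm 1 computes from the inputs $g_t=q_t$ with $p=1$. If a sequence $c_i$ has partial sums $O(P)$, summation by parts gives

$$\alpha\sum_{i\le t}\beta^{t-i}c_i=O(\alpha P)=O(\epsilon).$$

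Apply this to $q_i-1$ and to $(|q_i|-\mu)\mathbf 1_{i>t_0}$. Since $\alpha\to0$ and $\beta^{t_0}\to0$, we get

$$n_t=1+O(\epsilon)\quad(t>t_0),\qquad b_t=\mu+O(\epsilon)\quad(t>2t_0).$$

Also $v_t=1$ for $t\le t_0$, and $b_t\le9$ always. Hence $1/10\le v_t\le1$ for all $t$, and $v_t=1/\mu+O(\epsilon)$ for $t>2t_0$.

*The function.* Set $y_1=0$ and $y_{t+1}=y_t-\gamma v_t$. Let $h'$ interpolate the values $h'(y_t)=q_t$, $t\le T$, linearly, and be constant outside $[y_T,y_1]$. Let $h$ be an antiderivative. Then $|h'|\le9$, and $h'$ is Lipschitz with constant

$$\ell=\frac{160\pi}{\gamma P}=O(T^{1/4}/\epsilon).$$

With $M=(d-1)/100$, define

$$W(x)=\sum_{j<d}h(x^{(j)})+Mx^{(d)}+c,\qquad x_t=\bigl(y_t,\dots,y_t,-\gamma(t-1)\bigr),$$

where $c$ is chosen so that $\min_{t\le T}W(x_t)=0$. Let $F=\Psi\circ W$, where $\Psi(s)=e^s$ for $s\le0$ and $\Psi(s)=1+s$ for $s\ge0$.

Then $F^*=\inf F=0$ and $\nabla F(x_t)=(q_t,\dots,q_t,M)$. By induction, noiseless S3 started at $x_1$ visits exactly the points $x_t$, and (5) holds with $U=10$.

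We have $M\le\|\nabla W\|_2\le B:=9d$, and $\log\Psi'$ is 1-Lipschitz. For $\|y-x\|_2\le R:=1/B$, the inequality $|e^s-1|\le2|s|$ on $[-1,1]$ gives

$$\begin{aligned}\|\nabla F(y)-\nabla F(x)\|_2&\le\Psi'(W(x))\,(\ell+2B^2)\,\|y-x\|_2\\&\le\frac{\ell+2B^2}{M}\,\|\nabla F(x)\|_2\,\|y-x\|_2.\end{aligned}$$

Thus Assumption 2 holds with $L_0=1$ and $L_1=(\ell+2B^2)/M$. For large $T$ we have $L_1\le CT^{1/4}/d$ with $C$ absolute, and $\gamma\sqrt d\le R$.

*The violation.* The trapezoid rule is exact for $h'$ between consecutive nodes, and $q_t$ has mean $1$ over each period. Uniformly in $i\le T$, therefore,

$$\begin{aligned}W(x_1)-W(x_i)&=\gamma\sum_{t<i}\Bigl(M+(d-1)\,v_t\,\frac{q_t+q_{t+1}}2\Bigr)\\&\le T^{1/4}(d-1)\Bigl(\frac1{100}+\frac1\mu+O(\epsilon)\Bigr).\end{aligned}$$

Choosing $i$ with $W(x_i)=0$ gives $F(x_1)\le1+T^{1/4}(d-1)(0.21+O(\epsilon))$. The last four terms of (7) tend to zero, so its right side is at most $(4.2+O(\epsilon))(d-1)$ for large $T$.

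Its left side is at least $(d-1)(\mu-o(1))\ge5(d-1)$. For small $\epsilon$, inequality (7) therefore fails. ∎
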